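# The Linear Minimization Complexity of Smooth Semi-Proximal Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Semi-Proximal Mirror-Prox algorithm [1] solves smooth saddle point problems with one proximal-friendly block and one block given by a linear minimization oracle (LMO) in $O(1/\epsilon^2)$ LMO calls. We determine how far this count can be lowered when only LMO calls are charged and the output lies in the convex hull of the LMO answers. Give the proximal block the Euclidean norm, normalize Lipschitz constants and diameters, and let its domain have dimension $d$ and Gaussian width $w$. If the coupling remains smooth and convex-concave on a fixed enlargement of the LMO domain, the worst-case complexity is, up to constant factors,
$$\frac1\epsilon+\min\Big\{\frac1{\epsilon^2},\ d\ln\Big(1+\frac{w}{d\epsilon}\Big)\Big\}.$$
Thus $1/\epsilon^2$ calls are necessary only when $w\gtrsim1/\epsilon$, and an $\ell_1$ ball costs $O(\sqrt{\ln 2d}/\epsilon)$. For a Euclidean LMO block, $\tilde O(w/\epsilon)$ calls suffice without the enlargement, and even without concavity in the proximal (maximizing) block. Without concavity we prove a nearly matching lower bound for $\sqrt{\ln(1/\epsilon)}\lesssim w\le1/\epsilon$. Our methods do not retain the optimal sample complexity of [1].

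## 1 Introduction

Models that combine a proximal-friendly regularizer $h_1$ with an LMO-friendly regularizer $h_2$ lead to problems of the form
$$\min_{x\in X}\max_{y\in Y}\ \phi(x,y)+h_2(x)-h_1(y). \tag{1}$$
Up to a change of sign, this is the composite saddle point problem of He and Harchaoui [1, 2]. For smooth $\phi$ their algorithm makes $O(1/\epsilon^2)$ LMO calls, which is optimal by a lower bound of Lan [3]. Related dimension-free bounds cover Hölder smooth minimization [4] and nonsmooth saddle point problems [5]. Without the block $y$, however, conditional gradient needs only $O(1/\epsilon)$ calls. The extra factor $1/\epsilon$ is therefore caused by the block that is supposed to be easy.

Better rates are known in special cases. When $Y$ has small dimension $d$, one can nest an inner solver in a cutting plane method [6]. With conditional gradient inside, the costs multiply to $\tilde O(d/\epsilon)$. Fomin and Gasnikov [7] avoid accurate inner solves in a different model, with a strongly convex large block, free projections and a count of gradients. When $\phi=-\langle x,y\rangle$, the LMO is a subgradient oracle for a function of $y$. Recent results [8, 9] then give $\tilde O(1/\epsilon)$ calls on the $\ell_1$ ball. For nonlinear $\phi$, each such subgradient costs $O(1/\epsilon)$ calls, and the total is again $\tilde O(1/\epsilon^2)$.

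**The scope of this paper.** We ask what the proximal block costs in LMO calls, for a general smooth coupling. As in [3, 4], all other operations are free.

**Our contribution.** We give a lower bound in terms of the dimension, diameter and Gaussian width of $Y$. Under the margin assumption (A.5) below, we attain it up to a constant factor, so the costs of the two blocks add. The key step shows that the conditional gradient gap has an almost log-concave law under a suitable Gibbs measure. Each LMO call then acts like a central cut. In the Euclidean case, a second method needs neither the margin nor concavity in $y$, and a second lower bound shows what is lost without concavity.

The first lower bound adapts classical constructions [3, 10, 11]; the new point is that it is attained. The upper bounds borrow from Grünbaum's inequality [12], simulated annealing [13], the Wills functional [14, 15, 16], and the use of Steiner points in [17, 9].

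## 2 Gibbs-Averaged Conditional Gradient

### 2.1 The situation

**Semi-proximal saddle point problems.** Write $|\cdot|$ for a Euclidean norm, $\nabla\phi$ for the gradient in $x$, and $\zeta$ for a standard Gaussian vector. We always assume (A.1)–(A.3).

**(A.1)** $Y\subset\mathbb R^d$ is convex and compact, has diameter at most $R$, and has Gaussian width $w(Y):=\mathbb E\max_{y\in Y}\langle\zeta,y\rangle\le w$. The function $h_1:Y\to\mathbb R$ is convex and lower semicontinuous. We take $R\le w\le R\sqrt d$, which loses only constant factors.

**(A.2)** $U$ is a convex compact set of diameter at most $D$ in a finite-dimensional normed space $(E,\|\cdot\|)$. The function $h_2$ is closed and convex, with nonempty domain $X\subset U$. A call $\mathrm{LMO}(g)$ returns $[x;h_2(x)]$ for a minimizer $x$ of $\langle g,\cdot\rangle+h_2$.

**(A.3)** $\phi$ is continuous on $U\times Y$, convex and differentiable in $x$, and for some $L,L_c>0$,
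$$\|\nabla\phi(x,y)-\nabla\phi(x',y')\|_*\le L\|x-x'\|+L_c|y-y'|.$$

Two further assumptions are invoked explicitly.

**(A.4)** *Concavity:* $\phi(x,\cdot)$ is concave for every $x\in U$.

**(A.5)** *Margin:* $X+\theta(X-X)\subset U$ for some $\theta\in(0,1]$.

If $\phi$ satisfies (A.3) and (A.4) on all of $E\times Y$, we may take $\theta=1$ and $D=3\operatorname{diam}X$. Put
$$C=LD^2,\qquad B=L_cD,\qquad \Omega=C+BR.$$

As in [1], we pass to the epigraph $Z=\{z=[x;v]:v\ge h_2(x)\}$. For $z\in U\times\mathbb R$ let
$$S(z,y)=\phi(x,y)+v-h_1(y),\qquad \nabla S=[\nabla\phi;1].$$
For a polytope $K\subset Z$ let $\operatorname{val}(K)=\min_{z\in K}\max_{y\in Y}S(z,y)$, and let $\mathrm{Opt}$ be the same quantity for $Z$. Under (A.4), an *$\epsilon$-solution* is a pair $(z,y)\in Z\times Y$ with
$$\max_{y'\in Y}S(z,y')-\min_{z'\in Z}S(z',y)\le\epsilon.$$
Without (A.4), it is a point $z\in Z$ with $\max_yS(z,y)\le\mathrm{Opt}+\epsilon$.

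**Oracles.** A method knows $Y$, $h_1$ and the parameters above. It accesses $X$ and $h_2$ through the LMO, and its output $z$ must lie in the convex hull of the answers. Our lower bounds hold even if $\phi$ and $U$ are fully known. Our methods use exact values and gradients of $\phi$, but only with $x$ in the hull of past answers. Section 4.1 treats stochastic oracles.

### 2.2 Gibbs-Averaged Conditional Gradient

Let $m=\max\{1,\lceil\log_2(\Omega/\epsilon)\rceil\}$. For $k=1,\dots,m$ set
$$\delta_k=2^{m-k-1}\epsilon,\qquad s_k=\frac{\delta_k}{12B},\qquad H_k=\min\Big\{d,\frac w{s_k}\Big\},$$
$$n_k=H_k+\frac8\theta+\frac{128C}{\delta_k},\qquad \beta_k=\frac{n_k}{\delta_k},\qquad \lambda_k=\beta_ks_k^2.$$
The method solves a proximal subproblem over the current hull for every prox-center $a\in\mathbb R^d$. It averages the resulting gradients under a log-concave measure and makes one LMO call.

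---

**Algorithm 1** Gibbs-Averaged Conditional Gradient

**[1]** Pick $y_0\in Y$. Compute $[x_{-1};v_{-1}]=\mathrm{LMO}(0)$ and $z_0=\mathrm{LMO}(\nabla\phi(x_{-1},y_0))$. Set $K=\{z_0\}$.

**for** $k=1,\dots,m$ **do**

**[2]** For $a\in\mathbb R^d$, let $Q(a)$ be the value, and $(z_a,y_a)$ the saddle point of least Euclidean norm, of
$$\min_{z\in K}\max_{y\in Y}\ S(z,y)-\frac{|y-a|^2}{2\lambda_k}.$$
Let $\mathbb E_a$ denote expectation under the density proportional to $e^{\beta_kQ(a)}$.

**[3]** Compute $z^+=\mathrm{LMO}(\mathbb E_a\nabla\phi(x_a,y_a))$. Put $\gamma(a)=\langle\nabla S(z_a,y_a),z_a-z^+\rangle$ and $G=\mathbb E_a\gamma(a)$.

**[4]** If $G>\delta_k$, replace $K$ by $\operatorname{conv}(K\cup\{z^+\})$ and return to [2].

**end for**

**Output:** a minimizer $\bar z$ of $\max_yS(\cdot,y)$ over $K$, and $\bar y=\mathbb E_ay_a$.

---

## 3 Complexity Results

### 3.1 Main Results

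Below, $c>0$ and $O(1)$ denote absolute constants, and
$$\mathcal N(\epsilon)=\frac C\epsilon+\min\Big\{\frac{B^2R^2}{\epsilon^2},\ d\ln\Big(1+\frac{Bw}{d\epsilon}\Big)\Big\}.$$

**Theorem 3.1.** *Fix $d,R,w,L,L_c,D$ and $\epsilon\le BR/96$. Suppose a randomized method makes at most $N$ LMO calls. Suppose it returns an $\epsilon$-solution with probability greater than $1/2$ on every instance of (A.1)–(A.5) with $\theta=1$ and $E$ Euclidean of any dimension. Then*
$$N\ge c\,\mathcal N(\epsilon).$$
*If success is required only for one fixed $Y$ containing a cube $[-r,r]^k\times\{0\}$, then*
$$N\ge\max\Big\{\frac{C}{144\epsilon},\ \frac k2\log_{64}\frac{Br}{24\epsilon}\Big\}. \tag{2}$$

**Theorem 3.2.** *Under (A.1)–(A.5), Algorithm 1 returns an $\epsilon$-solution after at most*
$$O(1)\Big[\frac C\epsilon+d\ln\Big(1+\frac{Bw}{d\epsilon}\Big)+\frac1\theta\ln\Big(2+\frac\Omega\epsilon\Big)\Big]$$
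*LMO calls. Together with the smoothing bound $O(1)(1+C/\epsilon+B^2R^2/\epsilon^2)$, this shows that for fixed $\theta$ and $\epsilon\le BR/96$ the LMO complexity is of exact order $\mathcal N(\epsilon)$.*

For fixed $\theta$ and $\epsilon\le BR/96$ we obtain the following consequences.

(i) The term $B^2R^2/\epsilon^2$ attains the minimum in $\mathcal N$, up to constants, exactly when $w/R\gtrsim BR/\epsilon$. This forces $d\gtrsim B^2R^2/\epsilon^2$.

(ii) When $Y$ is an $\ell_1$ ball of diameter $R$, we have $w(Y)\le R\sqrt{\ln 2d}$. The complexity then lies between constant multiples of
$$\frac C\epsilon+\min\Big\{d,\frac{BR}\epsilon\Big\}\qquad\text{and}\qquad\frac{C+BR\sqrt{\ln 2d}}{\epsilon}.$$
Here $L_c$ is still measured in the Euclidean norm of $y$.

(iii) For every $Y\subset\mathbb R^d$, $O(C/\epsilon+d\ln(BR/\epsilon))$ calls suffice. This covers the maximum of $d$ convex functions that are smooth on $E$. It also covers Lagrangians of such functions with $d$ bounded multipliers.

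### 3.2 When there is no margin

The analysis in [1] does not use (A.5). The dependence on the width survives without it.

**Proposition 3.1.** *Assume (A.1)–(A.3), with $E$ Euclidean and $U$ having nonempty interior. With or without (A.4), an $\epsilon$-solution can be found in*
$$O(1)\Big(1+\frac{C+Bw}\epsilon\Big)\ln^4\Big(2+\frac{C+Bw}\epsilon\Big)$$
*LMO calls.*

If $U$ has empty interior and a known affine hull, one works in that hull. By Theorem 3.1, the bound is optimal up to logarithms when $\epsilon\le BR/96$ and $Bw/\epsilon\le\min\{d,B^2R^2/\epsilon^2\}$.

### 3.3 When $\phi$ is not concave in $y$

Problem (1) is still convex in $x$, but a small dimension no longer gives a logarithmic cost.

**Proposition 3.2.** *Let $\Lambda=\log_2(2B^2R^2/\epsilon^2)$ and suppose $2\Lambda\le(w/R)^2\le(BR/\epsilon)^2$. Consider the class of Theorem 3.1 with (A.4) dropped. A method that makes at most $N$ calls and succeeds with positive probability on every instance has*
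$$N\ge c\Big(\frac C\epsilon+\frac{Bw}{\epsilon\sqrt\Lambda}\Big).$$

**Discussion.** The rate $1/\epsilon^2$ of [1] is optimal only for very wide proximal domains. For a Euclidean ball with $\ln(1/\epsilon)\lesssim d\le\epsilon^{-2}$ and normalized constants, the proximal block costs $\tilde\Theta(d)$ calls under (A.4) and (A.5), and $\tilde\Theta(\sqrt d/\epsilon)$ calls without (A.4). Two questions remain open. We do not know whether $\mathcal N(\epsilon)$ is attainable in all regimes without a margin. Nor do we know whether it can be combined with the $O(1/\epsilon^2)$ sample complexity of [1].

## 4 Technical Details

### 4.1 From Stochastic to Exact Oracles

Suppose that $U$ is known and that the full gradient of $\phi$ is Lipschitz with a known constant. Suppose also that this gradient has an unbiased oracle of bounded variance on $U\times Y$, as in the smooth case of [1].

Averaging finitely many samples on a fine net estimates the gradient uniformly, with any prescribed accuracy and confidence. Integrating along segments gives a function $\hat\phi$ within $\epsilon/8$ of $\phi$, up to an additive constant. Choose any $\phi'$ within $\epsilon/8$ of $\hat\phi$ that satisfies the same assumptions as $\phi$. One exists, namely a shift of $\phi$.

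Then $\phi'-\phi$ is within $\epsilon/4$ of a constant, so an $\epsilon/2$-solution for $\phi'$ is an $\epsilon$-solution for $\phi$. Our LMO counts therefore hold in this stochastic model, with a finite but possibly exponential number of samples.

### 4.2 Proof of Theorem 3.1

*Proof.* Let $U$ be the ball of radius $D/2$ about the origin. All sets $X$ below lie in the concentric ball of radius $D/6$, so (A.5) holds with $\theta=1$.

**1°.** Following [3], let $X$ be $D/6$ times the standard simplex in $\mathbb R^{2N}$, with an LMO that returns vertices. Let $\phi=L|x|^2/2$ and let both regularizers vanish on their domains. The output has at most $N$ nonzero entries, so its error is at least $\frac C{72}(\frac1N-\frac1{2N})$. Hence $N\ge C/(144\epsilon)$.

**2°.** Let $f$ be a polyhedral convex 1-Lipschitz function on $\mathbb R^k$. Only the first $k$ coordinates of $y$ will matter. Take
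$$\phi=-L_c\langle x,y\rangle,\qquad h_1=0,\qquad h_2(Dp/6)=\tfrac B6f^*(p).$$
Then $\min_zS(z,y)=-\frac B6f(y)$. An answer to $\mathrm{LMO}(g)$ is equivalent to the value and a subgradient of $f$ at $-g/L_c$. An $\epsilon$-solution minimizes $f$ on $Y$ to within $6\epsilon/B$.

Assume $Br>24\epsilon$, since otherwise the second bound in (2) is trivial. Let $\ell=\lceil\log_{64}(Br/24\epsilon)\rceil$. Draw independent uniform vectors $\sigma_0,\dots,\sigma_{\ell-1}\in\{\pm1\}^k$, and put $r_j=8^{-j}r$, $c_0=0$ and $c_{j+1}=c_j+r_j\sigma_j/2$. Define $f=f_0$ by $f_\ell=0$ and
$$\psi_j(y)=\max_i\,\sigma_{ji}(c_{ji}-y_i),$$
$$f_j(y)=\max\Big\{\psi_j(y),\ \ |y-c_j|_\infty-r_j,\ \ \frac{f_{j+1}(y)}8-\frac{r_j}4\Big\}.$$

Write $\rho=|y-c_j|_\infty$. Backward induction gives $f_j(y)\le\rho$, and shows that the third term is at most
$$\rho/8-3r_j/16<\max\{0,\rho-r_j\}.$$
So the third term is inactive whenever $\psi_j(y)\ge0$.

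The point $y^*=c_\ell$ lies in the cube, and $|y^*-c_{j+1}|_\infty\le r_j/8$. At $y^*$ the first two terms are at most $-3r_j/8$. The third exceeds $-3r_j/8$, because $f_{j+1}\ge-r_{j+1}$. Thus $f_j(y^*)=f_{j+1}(y^*)/8-r_j/4\le-r_j/4$. If $\psi_j(y)\ge0$ for some $j<\ell$, it follows that
$$f(y)-f(y^*)\ge8^{-j}\big(f_j(y)-f_j(y^*)\big)\ge64^{-j}r/4>6\epsilon/B.$$
Hence an $\epsilon$-solution has $\psi_j(y)<0$ for all $j$.

**3°.** We answer a query $y$ by a guessing procedure, as in [11]. Go through the levels $j=0,1,\dots$. Within a level, inspect the signs in order of decreasing $|y_i-c_{ji}|$, guessing that $\sigma_{ji}=\operatorname{sign}(y_i-c_{ji})$, with $\operatorname{sign}0=1$. Stop at the first wrong guess.

If we stop at $(j,i)$, then $\psi_j(y)=|y_i-c_{ji}|\ge0$, and piece $i$ attains this value. By 2°, the inspected signs determine $f(y)$ and a subgradient. The same holds if we never stop.

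Apply the procedure to the output as well. At its first inspection, each sign is guessed wrongly with probability $1/2$, independently of the past. On success, all $k\ell$ signs have been inspected with at most $N$ wrong guesses. The probability of success is therefore at most $\operatorname{Prob}\{\mathrm{Bin}(k\ell,1/2)\le N\}$. This is at most $1/2$ when $N<k\ell/2$, which proves (2).

**4°.** For $k\le d$, the cube with $r=\min\{R/(2\sqrt k),w/k\}$ satisfies (A.1). With $\varrho=BR/(48\epsilon)\ge2$ and $\omega=Bw/(24\epsilon)\ge4$, we have
$$\frac{Br}{24\epsilon}=\min\Big\{\frac\varrho{\sqrt k},\frac\omega k\Big\}.$$
If $\omega\ge4d$, take $k=d$. Since $w\le R\sqrt d$, the minimum is at least $\omega/(2d)\ge2$, and (2) gives $N\ge c\,d\ln(1+Bw/(d\epsilon))$.

Otherwise take $k=\lfloor\min\{\varrho^2,\omega\}/4\rfloor\in[1,d]$. The minimum is at least 2, and (2) gives $N\ge c\min\{B^2R^2/\epsilon^2,Bw/\epsilon\}$. In both cases, adding 1° yields $N\ge c\,\mathcal N(\epsilon)$. ∎

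### 4.3 Proof of Theorem 3.2

We use two published facts. Prékopa's theorem [18] says that marginals of log-concave functions are log-concave. McMullen's inequality for the Wills functional [14, 15] says that, for convex compact $Y\subset\mathbb R^d$ and $s>0$,
$$(2\pi s^2)^{-d/2}\int e^{-\operatorname{dist}(a,Y)^2/2s^2}\,da\le e^{w(Y)/s}. \tag{3}$$

**Lemma 4.1.** *Let $f$ be convex and lower semicontinuous on $Y$, with minimum $0$. Let $\tilde f(a)=\min_{y\in Y}\{f(y)+|y-a|^2/2s^2\}$, attained at $p(a)$, and let $I=(2\pi s^2)^{-d/2}\int e^{-\tilde f}$. Then $0\le\ln I\le w(Y)/s$. Under the density proportional to $e^{-\tilde f}$,*
$$\mathbb Ef(p(a))\le\min\{d,w/s\}.$$

*Proof.* Let $f(y^*)=0$. Then $\tilde f(a)\le|a-y^*|^2/2s^2$, so $I\ge1$. Also $\tilde f(a)\ge f(p(a))+\operatorname{dist}(a,Y)^2/2s^2$, so (3) gives
$$I\cdot\mathbb Ee^{f(p(a))}\le e^{w(Y)/s}.$$
This bounds $\ln I$ and, by Jensen's inequality, $\mathbb Ef(p(a))$. Finally, $\tilde f$ is convex and continuously differentiable, and vanishes at $y^*$. So $f(p(a))\le\tilde f(a)\le\langle\nabla\tilde f(a),a-y^*\rangle$. The last term has mean $d$, by integration by parts. ∎

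Fix a phase and drop the index $k$. For $z\in U\times\mathbb R$ let
$$\hat S(z,a)=\max_{y\in Y}\{S(z,y)-|y-a|^2/2\lambda\}.$$
This function is concave in $a$, since the expression in braces is jointly concave in $(y,a)$. If $y$ attains the maximum at $z$, then for all $z'\in U\times\mathbb R$,
$$0\le\hat S(z',a)-\hat S(z,a)-\langle\nabla S(z,y),z'-z\rangle\le\tfrac12(L+\lambda L_c^2)\|x'-x\|^2. \tag{4}$$
The left inequality is convexity of $S(\cdot,y)$. For the right one, (A.3) and strong concavity give, for every $y'\in Y$,
$$S(z',y')-\frac{|y'-a|^2}{2\lambda}\le\hat S(z,a)+\langle\nabla S(z,y),z'-z\rangle+\frac L2\|x'-x\|^2+L_c|y'-y|\,\|x'-x\|-\frac{|y'-y|^2}{2\lambda},$$
and we maximize over $|y'-y|$.

The next lemma is the key step. The inequality $G>\delta$ alone would allow $\gamma$ to be large on a tiny set of centers and zero elsewhere. Comparing steps toward and away from $z^+$ rules this out.

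**Lemma 4.2.** *Each enlargement of $K$ in step [4] multiplies $\int e^{\beta Q}$ by at most $4/5$.*

*Proof.* **1°.** Let $\eta=8/(\beta\delta)\le\theta$. Our parameters give
$$\beta(C+\lambda B^2)\eta^2=\frac{64C}{\beta\delta^2}+\frac{64s^2B^2}{\delta^2}\le\frac12+\frac49<1.$$
By (A.5) we may define the concave functions
$$Q^\pm(a)=\min_{z\in K}\hat S\big(z\pm\eta(z^+-z),a\big).$$
We claim that
$$Q\mp\eta\gamma\ \le\ Q^\pm\ \le\ Q\mp\eta\gamma+\frac1{2\beta}. \tag{5}$$
For the upper bound, take $z=z_a$ and use (4). For the lower bound, write
$$z\pm\eta(z^+-z)-z_a=(1\mp\eta)(z-z_a)\pm\eta(z^+-z_a).$$
Now use the left side of (4), together with $\langle\nabla S(z_a,y_a),z-z_a\rangle\ge0$ for $z\in K$.

**2°.** The function $W(a,t)=\min\{Q^+(a)+\eta t,\ Q^-(a)-\eta t\}$ is jointly concave. By (5),
$$0\le W(a,t)-\big(Q(a)-\eta|t-\gamma(a)|\big)\le\frac1{2\beta}.$$
Let $T=\gamma(a)+\chi$, where $\chi$ is independent of $a$ and has the Laplace density $\frac{\beta\eta}2e^{-\beta\eta|t|}$. Then $\mathbb ET=G$, and $(a,T)$ has density proportional to $e^{\beta(Q(a)-\eta|t-\gamma(a)|)}$.

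Integrate $e^{\beta W}$, with the same normalization, over $\mathbb R^d\times[t,\infty)$, and call the result $P(t)$. By Prékopa's theorem $P$ is log-concave. It is strictly decreasing, and
$$\operatorname{Prob}\{T\ge t\}\le P(t)\le\sqrt e\,\operatorname{Prob}\{T\ge t\}.$$

**3°.** A tangent to $\ln P$ at $G$ gives $\kappa>0$ such that, for all real $t$,
$$\operatorname{Prob}\{T-G\ge t\}\le\min\{1,P(G)e^{-\kappa t}\}.$$
The right side is the tail of a shifted exponential variable with mean $(1+\ln P(G))/\kappa$. Since $T-G$ has mean zero, $P(G)\ge1/e$. Hence $\operatorname{Prob}\{T\ge G\}\ge e^{-3/2}$. As $G>\delta$,
$$\operatorname{Prob}\{\gamma\ge\delta/2\}\ge e^{-3/2}-\operatorname{Prob}\{\chi\ge\delta/2\}=e^{-3/2}-\tfrac12e^{-4}>0.21.$$

The new value function is at most $\min\{Q,Q^+\}$. Where $\gamma\ge\delta/2$, (5) gives $\beta(Q-Q^+)\ge7/2$. So the integral is multiplied by at most $1-0.21(1-e^{-7/2})<4/5$. ∎

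*Proof of Theorem 3.2.* **1°.** By convexity, (A.3) and the choice of $z_0$, we have $S(z,y)\ge S(z_0,y)-\Omega$ on $Z\times Y$. So initially $\operatorname{val}(K)-\mathrm{Opt}\le\Omega\le4\delta_1$.

Let $q(y)=\min_{z\in K}S(z,y)$ and $f=\beta(\operatorname{val}(K)-q)$. By the minimax theorem, $f$ satisfies the hypotheses of Lemma 4.1, and
$$\beta Q=\beta\operatorname{val}(K)-\tilde f,\qquad y_a=p(a),\qquad S(z_a,y_a)=q(y_a).$$
When a phase ends we have $G\le\delta$. For every $z\in Z$, then,
$$S(z,\mathbb E_ay_a)\ge\mathbb E_a\big[q(y_a)+\langle\nabla S(z_a,y_a),z-z_a\rangle\big]\ge\operatorname{val}(K)-\frac H\beta-G\ge\operatorname{val}(K)-2\delta.$$
Thus every phase $k$ starts with $\operatorname{val}(K)-\mathrm{Opt}\le4\delta_k$, and the output has gap at most $2\delta_m=\epsilon$.

**2°.** Let $J_k$ be the value of $\ln I$ at the start of phase $k$, and $J_k'\ge0$ its value after $N_k$ enlargements. Since $\int e^{\beta Q}=(2\pi s^2)^{d/2}e^{\beta\operatorname{val}(K)}I$, Lemma 4.2 gives
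$$N_k\ln\tfrac54\le4n_k+J_k-J_k'. \tag{6}$$
So the phase terminates. From now on, $N_k$ and $J_k'$ refer to its end.

Between phases, $\beta$ increases and $s$ is halved. Hence $\tilde f$ does not decrease, and $I$ grows by a factor of at most $2^d$. Together with Lemma 4.1, this gives $J_{k+1}-J_k'\le H_{k+1}$. Also $J_1\le w(Y)/s_1\le48H_1$, because $w(Y)\le R\sqrt d$ and $s_1\ge R/48$.

Summing (6), the total number of calls, $2+\sum_k(N_k+1)$, is at most $O(1)\sum_kn_k$. The stated bound follows from
$$\sum_kH_k\le\sum_{j\ge0}\min\Big\{d,\ 2^{-j}\frac{24Bw}\epsilon\Big\}\le O(1)\,d\ln\Big(1+\frac{Bw}{d\epsilon}\Big).$$

**3°.** We recall the smoothing bound (cf. [3]), which needs no margin. Fix $a\in Y$ and $\lambda=R^2/\epsilon$. By (4), $\hat S(\cdot,a)$ has curvature constant at most $\hat C=C+B^2R^2/\epsilon$. Within $t$ calls, composite conditional gradient finds a point whose linearization gap is $O(1)\hat C/t$ [2, Proposition 3.1]. Once this gap is at most $\epsilon/2$, the point and its maximizer $y$ form an $\epsilon$-solution, since the proximal term is at most $\epsilon/2$.

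Finally, $w\ge R$ and $\epsilon\le BR/96$ imply $\ln(2+\Omega/\epsilon)\le O(1)\mathcal N(\epsilon)$. For fixed $\theta$, the better of the two methods therefore matches Theorem 3.1. ∎

### 4.4 Proof of Proposition 3.1

Let $f$ be convex with $L$-Lipschitz gradient on an open convex subset of a Euclidean space. The Baillon–Haddad theorem, in the form of [19], states that
$$|\nabla f(x)-\nabla f(x')|^2\le L\langle\nabla f(x)-\nabla f(x'),x-x'\rangle.$$
By continuity, this extends from the interior of $U$ to $U$.

**Lemma 4.3.** *Let $f$ be convex with $L$-Lipschitz gradient on $U$, and let $f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le\alpha$. Then for every integer $J\ge1$,*
$$|\nabla f(x')-\nabla f(x)|\le J\sqrt{L\alpha}+2^{-J}LD.$$

*Proof.* Let $g(t)=\nabla f(x+t(x'-x))$ and $\psi(t)=\langle g(t)-g(0),x'-x\rangle$. The function $\psi$ is nonnegative and nondecreasing, with $\int_0^1\psi\le\alpha$. So $\psi(t_j)\le2^j\alpha$ for $t_j=1-2^{-j}$. Hence $|g(t_j)-g(t_{j-1})|^2\le L2^{-j}\psi(t_j)\le L\alpha$. Add these $J$ increments and use $|g(1)-g(t_J)|\le2^{-J}LD$. ∎

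*Proof of Proposition 3.1.* **1°.** The method runs in stages. A stage starts from a tolerance $\delta$, a hull $K_0$, and a point $\bar z\in K_0$ attaining $V=\operatorname{val}(K_0)$. It ends as soon as the current hull has value below $V-\delta$, or a *certificate* is found. A certificate is a distribution of $y$ with $\mathbb ES(z,y)\ge V-4\delta$ for all $z\in Z$.

Put $\tau=2\sqrt{\ln(2+2BR/\delta)}$. Let $J\ge1$ be the least integer with
$$T:=2^J>2(\tau+1)\frac{Bw}\delta+10J^3(J+2)\frac C\delta. \tag{7}$$
We show that a stage makes at most $T$ calls.

Let $K_t$ be the hull after $t$ calls, and let $\ell_{z,y}\le S(\cdot,y)$ be the linearization of $S(\cdot,y)$ at $z$. Let $P_t$ be the convex compact set of vectors $\mathbb E_\pi\nabla\phi(x,y)$, where $\pi$ ranges over distributions on $K_t\times Y$ with $\mathbb E_\pi\ell_{z,y}(\bar z)\ge V-\delta$. Write
$$\Gamma(g,z)=\langle g,x-\bar x\rangle+v-\bar v.$$
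If $g\in P_t$ and $\Gamma(g,\mathrm{LMO}(g))\ge-3\delta$, the corresponding $\pi$ gives a certificate.

**2°.** We localize a whole path of gradients at once. The variables are $a\in A:=\operatorname{conv}\{\nabla\phi(\bar x,y):y\in Y\}$ and a family $b$ of vectors in $E$. The family consists of $b_*$ and one vector $b_I$ for each dyadic interval $I\subset[0,T)$ of length at least one. Split $[0,t)$ into at most $J$ dyadic intervals by the binary expansion of $t$, and set
$$g_t(a,b)=a+b_*+\sum_{I\text{ in this splitting}}b_I.$$

Let $\sigma=(\tau+1)\delta/((J+2)D)$, and let $\zeta$ be standard Gaussian in $E$. For a nonempty closed convex set $\mathcal C$ of pairs $(a,b)$, put
$$M_{\mathcal C}(\zeta)=\max_{(a,b)\in\mathcal C}\{\sigma\langle\zeta,a\rangle-|b|^2/2\}.$$
The maximizer is almost surely unique. Its mean lies in $\mathcal C$, and we call it the *center*.

Initially the only constraint is $a\in A$. At step $t=0,1,\dots$, add the constraint $g_t(a,b)\in P_t$. Evaluate $g_t$ at the center, and call the LMO with this vector to get $z_t^+$. If this gives no certificate, add $z_t^+$ to the hull and impose the cut
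$$\Gamma\big(g_t(a,b)+b_{[t,t+1)},\,z_t^+\big)\ge-\delta. \tag{8}$$

**3°.** Suppose $t\le T$ and $\operatorname{val}(K_t)\ge V-\delta$. We claim that some point with $|b|^2\le10J^3L\delta$ satisfies $g_i\in P_i$ for $i\le t$ and the cuts of all steps $i<t$.

By the minimax theorem there is a distribution $\nu$ on $Y$ such that $S_\nu=\mathbb E_\nu S(\cdot,y)$ has minimum $\operatorname{val}(K_t)$ on $K_t$. For $0\le i\le T$, let $z_i$ minimize $S_\nu$ on $K_{\min\{i,t\}}$, and let $p_i=\mathbb E_\nu\nabla\phi(x_i,y)$. Then
$$V\ge S_\nu(\bar z)\ge S_\nu(z_0)\ge\dots\ge S_\nu(z_T)\ge V-\delta.$$
Take $a=\mathbb E_\nu\nabla\phi(\bar x,y)$, $b_*=p_0-a$ and $b_{[i,j)}=p_j-p_i$, so that $g_i(a,b)=p_i$. For $i\le t$, the linearization of $S_\nu$ at $z_i$ is at least $S_\nu(z_i)$ on $K_i$ and at most $V$ at $\bar z$. This verifies all the constraints.

It also shows that Lemma 4.3 applies to $b_{[i,j)}$ with $\alpha=S_\nu(z_i)-S_\nu(z_j)$, and to $b_*$ with $\alpha=S_\nu(\bar z)-S_\nu(z_0)$. There are $2T$ vectors, and their values of $\alpha$ sum to at most $(J+2)\delta$. Since $T\ge C/\delta$,
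$$|b|^2\le2J^2(J+2)L\delta+4L^2D^2/T\le10J^3L\delta.$$

The set $A$ is the convex hull of an $L_c$-Lipschitz image of $Y$, so $w(A)\le L_cw$ by the Sudakov–Fernique inequality. While the stage continues, $\mathcal C$ is therefore nonempty and
$$-5J^3L\delta\le\mathbb EM_{\mathcal C}\le\sigma L_cw. \tag{9}$$

**4°.** Consider a cut (8) that does not end the stage. Let $\Delta(\zeta)\ge0$ be the decrease of $M_{\mathcal C}(\zeta)$, and let $(u_a,u_b)$ be the old center minus the new one.

Before the cut, $b_{[t,t+1)}$ was unconstrained, so it vanished at the center. The left side of (8) was thus below $-3\delta$ at the old center, and it is at least $-\delta$ at the new one. Hence
$$|u_a|+\sqrt{J+2}\,|u_b|\ge2\delta/D.$$

Strong concavity in $b$ and Jensen's inequality give $\mathbb E\Delta\ge|u_b|^2/2$. Gaussian integration by parts gives $\sigma u_a=\mathbb E[\zeta\Delta]$. Since $A$ has diameter at most $L_cR$, the function $\Delta$ is $\sigma L_cR$-Lipschitz. So $(\mathbb E\Delta^2)^{1/2}\le\mathbb E\Delta+\sigma L_cR$ by the Gaussian Poincaré inequality.

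For a unit vector $u$, we have $\langle\zeta,u\rangle\le\tau+(\langle\zeta,u\rangle-\tau)_+$ and $\mathbb E(\langle\zeta,u\rangle-\tau)_+^2\le e^{-\tau^2/2}$. By Cauchy–Schwarz,
$$\sigma|u_a|\le(\tau+1)\mathbb E\Delta+\sigma L_cRe^{-\tau^2/4}\le(\tau+1)\mathbb E\Delta+\frac{\sigma\delta}{2D}.$$
Whether $|u_a|\ge\delta/D$ or $\sqrt{J+2}\,|u_b|\ge\delta/D$, we get
$$\mathbb E\Delta\ge\frac{\delta^2}{2(J+2)D^2}.$$
The other constraints cannot increase $\mathbb EM_{\mathcal C}$. By (9), the number of such cuts is at most the right side of (7). So the stage ends within $T$ calls.

**5°.** Initialize as in Algorithm 1, so that $\operatorname{val}(K)-\mathrm{Opt}\le\Omega$. Start from the least $\delta=2^i\epsilon/4$, $i\ge0$, with $8\delta\ge\Omega$. Repeat stages until a certificate appears, which takes at most nine stages. Then $\operatorname{val}(K)-\mathrm{Opt}\le4\delta$, and we halve $\delta$.

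The certificate at $\delta=\epsilon/4$ shows that $\bar z$ is $\epsilon$-optimal. Under (A.4), the mean of that certificate completes $\bar z$ to an $\epsilon$-solution. By (7), $T\le O(1)(1+\varrho)\ln^4(2+\varrho)$ with $\varrho=(C+Bw)/\delta$. Summing over the values of $\delta$ finishes the proof. ∎

### 4.5 Proof of Proposition 3.2

*Proof.* The term $C/\epsilon$ comes from step 1° of Section 4.2. We may assume $N\le(BR/\epsilon)^2$, since otherwise $N\ge Bw/\epsilon$. Put
$$k=\lfloor(w/R)^2\rfloor,\qquad n=2N,\qquad j=\min\{N,\lfloor k/\Lambda\rfloor\}\ge1,$$
so that $\binom nj\le2^{\Lambda j}\le2^k$.

Let $Y$ be a $k$-dimensional ball of radius $R/2$, which satisfies (A.1). By a volume argument it contains $2^k$ points at mutual distance at least $R/4$. Assign a distinct such point $y_I$ to each $j$-element subset $I\subset\{1,\dots,n\}$. Define
$$g_I=\frac1{\sqrt j}\Big(\mathbf 1_I-\frac jn\mathbf 1\Big),\qquad \chi(y)=\frac R{16}\Big(1-\frac{64|y|^2}{R^2}\Big)_+^2,$$
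$$\phi(x,y)=L_c\sum_I\chi(y-y_I)\langle g_I,x\rangle.$$
Here $|g_I|\le1$, the function $\chi$ is continuously differentiable and 1-Lipschitz, and the translated supports have disjoint interiors. So (A.3) holds.

Take $U$, $X$, the regularizers and the LMO as in step 1° of Section 4.2. At the barycenter of $X$, $\phi$ vanishes for all $y$, so $\mathrm{Opt}\le0$. The output $x$ has at most $N$ nonzero entries. If $I$ indexes the $j$ largest, then
$$\phi(x,y_I)\ge\frac{L_cR}{16}\cdot\frac D{6\sqrt j}\Big(\frac jN-\frac j{2N}\Big)=\frac{BR\sqrt j}{192N}.$$
Hence $N\ge BR\sqrt j/(192\epsilon)$.

If $j=N$, this gives $N\ge c(BR/\epsilon)^2\ge cBw/\epsilon$. Otherwise $j\ge(w/R)^2/(4\Lambda)$, and $N\ge cBw/(\epsilon\sqrt\Lambda)$. ∎
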